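# Real eigenvalues of non-Hermitian Toeplitz matrices from fractional differences: the sharp threshold for the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Toeplitz matrices $T_n(a)$ generated by $a(t)=(-t)^{-p}(1-t)^\alpha$, that is, the Grünwald matrices of order $\alpha>0$ and integer shift $p\ge1$. For $p=1$ and $0<\alpha<1$ their eigenvalues are known to approach the range of $a$. We ask for which orders the spectrum is real. We prove that it is real for all sufficiently large $n$ if and only if $\alpha$ is an integer or $\alpha\ge2p$. It is real and simple for every $n$ when $2p\le\alpha\le2p+2$, and also when $p=1$ and $\alpha\ge2$.

The method also gives a convex cone of real Hessenberg symbols, defined by monotonicity and sign conditions, whose Toeplitz matrices have real spectrum in every size. Finally, for $p=1$ and $\alpha>2$ we obtain a matrix-less formula, with exponentially small error, for the eigenvalues bounded away from zero.

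**MSC Classes**: Primary 15B05, 47B35. Secondary 15A18, 26C10, 65F15.

## 1. Introduction

Denote by $\mathbb D$ the open unit disk and by $\mathbb T$ its boundary. A continuous function $a$ on $\mathbb T$, with Fourier coefficients $a_k$, generates the Toeplitz matrices $T_n(a)\equiv(a_{j-k})_{j,k=0}^{n-1}$. We write $D_n(a)\equiv\det T_n(a)$ and $D_0(a)\equiv1$. For an integer $p\ge1$ and a real $\alpha>0$, we study
$$a_{p,\alpha}(t)\equiv(-t)^{-p}(1-t)^\alpha ,$$
with the principal branch of the power. Up to a scalar factor, $T_n(a_{p,\alpha})$ is the shifted Grünwald approximation of the derivative of order $\alpha$. For $0\le\theta\le2\pi$,
$$a_{p,\alpha}(e^{i\theta})=\Big(2\sin\frac\theta2\Big)^{\alpha}e^{-i\nu(\pi-\theta)},\qquad \nu\equiv\frac\alpha2-p, \tag{1.1}$$
so the symbol is real-valued only for $\alpha=2p$.

The Hessenberg case $p=1$ has received most attention. Following a question of Dai, Geary, and Kadanoff [6], the inner eigenvalues (those bounded away from zero) were described in [1], and the extreme ones in [2]. Bogoya, Grudsky, and Serra-Capizzano [3] obtained a complete expansion of the inner eigenvalues for $t^{-1}(1-t)^\alpha f(t)$ with $0<\alpha<1$, and built a matrix-less algorithm on it. In these works the range of the symbol is a Jordan curve traced clockwise, and the eigenvalues approach it.

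It is suggested in [3] that the inner eigenvalues can be treated similarly for every non-integer $\alpha>0$. However, (1.1) shows that for $2<\alpha<4$ the range of $a_{1,\alpha}$, while still a Jordan curve, is traced counterclockwise. We will see that the eigenvalues then leave the curve and are all real. This leads to our question: *for which orders is the spectrum of $T_n(a_{p,\alpha})$ real?* We prove that it is real for all large $n$ exactly when
$$\alpha\in\{1,2,\ldots,2p-1\}\cup[2p,\infty). \tag{1.2}$$

The integer orders are classical. In that case $T_n(a_{p,\alpha})$ is similar to the totally nonnegative matrix $T_n(t^{-p}(1+t)^\alpha)$, whose eigenvalues are real [11]. Related polynomials with integer exponents were studied by Forgács and Tran [10]. For non-integer $\alpha$ the entries $\binom\alpha k$ change sign, and this argument is unavailable.

Shapiro and Štampach [17] proposed, as a criterion for real spectrum in every size, that the symbol be real on a Jordan curve. The proof was later withdrawn; see de Bruijn and Hiltunen [7], who treat large banded matrices under a root separation hypothesis. For non-integer orders our matrices are not banded, and the relevant curve passes through the branch point. Kwaśnicki and Wszoła [14] found real generalized eigenvector expansions for certain non-banded, non-normal Toeplitz matrices, but those matrices are infinite.

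The threshold $2$ occurs in two neighboring problems. The Mittag-Leffler function $E_{\alpha,\alpha}$ has only real zeros for $\alpha\ge2$; see Popov and Sedletskii [16]. This fact is a scaling limit of our case $p=1$. Kabluchko and Marynych [13] recently proved that $\sum_k\binom nk^\gamma z^k$ is real-rooted for $\gamma\ge2$. They combine a quadratic inequality with a deformation of the exponent, which is close in spirit to our Section 2. We know of no earlier result on the reality of the spectrum of $T_n(a_{p,\alpha})$ for non-integer $\alpha>2p$.

Section 2 states the main results and treats the orders $\alpha\ge2p$. Section 3 removes the restriction on the size when $p=1$. Section 4 deals with the non-integer orders below $2p$. Section 5 gives the matrix-less formula, and Section 6 lists what remains open.

## 2. Real eigenvalues

For $\alpha>p$ put
$$\gamma\equiv\alpha-p,\qquad M\equiv\min_{r>0}\frac{(1+r)^\alpha}{r^p}=\frac{\alpha^\alpha}{p^p\gamma^\gamma}.$$
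The minimum is attained only at $r=p/\gamma$. Our main result reads as follows.

**Theorem 2.1.** *Let $a=a_{p,\alpha}$.*

1. *If $2p\le\alpha\le2p+2$, then for every $n$ the eigenvalues of $T_n(a)$ are simple, lie in $(0,M)$, and strictly interlace those of $T_{n+1}(a)$.*
2. *If $\alpha>2p+2$, the same holds for all $n\ge n_0(p,\alpha)$.*
3. *If $p=1$ and $\alpha\ge2$, then for every $n$ the eigenvalues are simple and lie in $(0,M)$.*
4. *If $\alpha<2p$ is not an integer, there is $c>0$ such that $T_n(a)$ has at least $cn$ non-real eigenvalues for all large $n$.*

*Consequently, the spectrum is real for all large $n$ if and only if (1.2) holds. For $p=1$ it is real for every $n$ if and only if $\alpha=1$ or $\alpha\ge2$.*

The role of the orientation is not confined to these symbols.

**Theorem 2.2.** *Let $a\in C(\mathbb T)$ have real Fourier coefficients and satisfy the following properties:*

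- *(i) $a_k=0$ for $k<-1$, and $a_{-1}<0$;*
- *(ii) $\operatorname{Re}a(e^{i\theta})$ is nondecreasing on $[0,\pi]$;*
- *(iii) $\operatorname{Im}a(e^{i\theta})\le0$ on $[0,\pi]$.*

*Then for every $n$ the eigenvalues of $T_n(a)$ are real and simple, and strictly interlace those of $T_{n+1}(a)$.*

Properties (i)–(iii) define a convex cone. By (1.1), it contains all positive combinations of the symbols $a_{1,\alpha}$ with $2\le\alpha\le3$. The sign in (iii) expresses counterclockwise orientation and cannot be reversed: for $1<\alpha<2$ the symbol $a_{1,\alpha}$ satisfies (i), (ii), and the opposite of (iii), and Theorem 2.1(4) applies.

The bound by $M$ is elementary. Let $\alpha\ge2p$ and $r=p/\gamma\le1$. Then $T_n(a_{p,\alpha})$ is diagonally similar to the matrix generated by $a_{p,\alpha}(rt)$. This function has modulus less than $M$ on $\mathbb T\setminus\{-1\}$, so that matrix has norm less than $M$. Thus
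$$|\lambda|<M\quad\text{for every eigenvalue }\lambda. \tag{2.1}$$

### 2.1. Shifted determinants

We quote three classical identities: those of Desnanot–Jacobi and Baxter–Schmidt [4, Ch. 2], and the hook-content formula for a rectangle [15, Ch. I]. Let $h_m(x)$ be the coefficient of $t^m$ in $(1-t)^{-x}$. Taylor coefficients with negative index are zero.

**Lemma 2.3.** *For $\sigma\in C(\mathbb T)$ and $n\ge1$,*
$$D_{n+1}(\sigma)D_{n-1}(\sigma)=D_n(\sigma)^2-D_n(-t\sigma)D_n(-t^{-1}\sigma). \tag{2.2}$$
*If $B$ is analytic in $\mathbb D$ and continuous in $\overline{\mathbb D}$, with $B(0)=1$ and $1/B=\sum_m\beta_mt^m$ near zero, then*
$$D_n((-t)^{-q}B)=\det(\beta_{n+i-j})_{i,j=0}^{q-1}. \tag{2.3}$$
*Finally, for $r\ge0$,*
$$\det(h_{r+i-j}(x))_{i,j=0}^{q-1}=\prod_{i=1}^q\prod_{j=1}^r\frac{x+j-i}{i+j-1}. \tag{2.4}$$

By (2.2), the determinants $D_n(a-\lambda)$ behave like a Sturm sequence whenever the two shifted determinants have a positive product. The next lemma controls their signs. Its multiplier $\bar t-\kappa$ is a non-Hermitian relative of the factor $\cos\theta-\kappa$ used for monotone real symbols; compare Trench [18].

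**Lemma 2.4.** *Let $\sigma\in C(\mathbb T)$, $\sigma\not\equiv0$, have real Fourier coefficients. Suppose that for some real $\kappa$ and all $\theta\in[0,\pi]$,*
$$(\cos\theta-\kappa)\operatorname{Re}\sigma(e^{i\theta})\le0,\qquad \operatorname{Im}\sigma(e^{i\theta})\le0 .$$
*If $D_n(\sigma)=0$ and $D_{n-1}(\sigma)\ne0$, then $D_{n-1}(-t\sigma)\,D_n(-t^{-1}\sigma)>0$.*

*Proof.* Let $v=(v_0,\ldots,v_{n-1})^\top$ be the last column of the adjugate of $T_n(\sigma)$. Then
$$T_n(\sigma)v=0,\qquad v_0=D_{n-1}(-t\sigma),\qquad v_{n-1}=D_{n-1}(\sigma)\ne0 .$$
Put $V(t)\equiv\sum_j v_jt^j$, and let $y_k$ be the Fourier coefficients of $\sigma V$. Since $y_0=\cdots=y_{n-1}=0$, Parseval's identity gives
$$v_{n-1}y_n=\sum_{j=0}^{n-1}v_j(y_{j+1}-\kappa y_j)=\frac1\pi\int_0^\pi\big\{(\cos\theta-\kappa)\operatorname{Re}\sigma+\sin\theta\operatorname{Im}\sigma\big\}|V|^2\,d\theta<0 .$$

On the other hand, $T_n(-t^{-1}\sigma)v=(0,\ldots,0,-y_n)^\top$. Multiply this relation by the adjugate of $T_n(-t^{-1}\sigma)$, whose upper right entry is $D_{n-1}(\sigma)=v_{n-1}$. The first component yields $D_n(-t^{-1}\sigma)v_0=-v_{n-1}y_n>0$. ∎

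*Proof of Theorem 2.2.* Put $P_n(\lambda)\equiv D_n(a-\lambda)$. Assume that $P_n$ has zeros $x_1<\cdots<x_n$ and that $P_{n-1}(x_i)$ has sign $(-1)^{i-1}$. This is true for $n=1$.

By (ii) and (iii), Lemma 2.4 applies to $\sigma=a-x_i$ with a suitable $\kappa\in[-1,1]$. By (i), $D_m(-t\sigma)=(-a_{-1})^m>0$ for every $m$. Hence $D_n(-t^{-1}\sigma)>0$, and (2.2) shows that $P_{n+1}(x_i)$ has sign $(-1)^i$.

The leading coefficient of $P_{n+1}$ is $(-1)^{n+1}$. Therefore $P_{n+1}$ has one zero in each of the $n+1$ components of $\mathbb R\setminus\{x_1,\ldots,x_n\}$, which completes the induction. ∎

For $p\ge2$ neither shifted matrix is triangular, so we treat all the shifts together. Such families of determinants were used for banded symbols by Duits and Kuijlaars [8]. From now on,
$$B(t)\equiv(1-t)^\alpha-\mu t^p,\qquad \beta_m=\sum_{k\ge0}h_{m-pk}(\alpha(k+1))\,\mu^k .$$
For $q\ge0$ define
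$$P_{q,n}(x)\equiv D_n((-t)^{-q}B)\quad\text{with}\quad\mu=(-1)^qx .$$
Thus $P_{0,n}=1$ and $P_{p,n}(\lambda)=D_n(a_{p,\alpha}-\lambda)$. For $q\ge1$, identity (2.2) becomes
$$P_{q,n+1}(x)P_{q,n-1}(x)=P_{q,n}(x)^2-P_{q-1,n}(-x)P_{q+1,n}(-x). \tag{2.5}$$

**Lemma 2.5.** *Let $\alpha\ge2p$ and $1\le q\le p$. Then $P_{q,n}(0)>0$, the degree of $P_{q,n}$ is*
$$d_{q,n}\equiv\sum_{i=0}^{q-1}\Big\lfloor\frac{n+i}p\Big\rfloor,$$
*and its leading coefficient has sign $(-1)^{d_{q,n}}$. Moreover, $d_{q,n+1}-d_{q,n}\in\{0,1\}$.*

*Proof.* The first assertion follows from (2.3) and (2.4). The last one holds because the difference equals $\lfloor(n+q)/p\rfloor-\lfloor n/p\rfloor$.

Write $n=kp+r$ with $0\le r<p$, and put $m\equiv\max(0,r+q-p)$. Then $m\le r$ and $d_{q,n}=qk+m$. In (2.3), each row $i<q-m$ has degree $k$ in $\mu$, with top coefficients $h_{r+i-j}(\alpha(k+1))$. Each row $i=q-m+l$, $0\le l<m$, has degree $k+1$, with top coefficients $h_{l-j}(\alpha(k+2))$.

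The latter coefficients form a unit triangular block in the first $m$ columns and vanish in the others. So the coefficient of $\mu^{d_{q,n}}$ is
$$(-1)^{m(q-m)}\det\big(h_{r-m+i-j}(\alpha(k+1))\big)_{i,j=0}^{q-m-1}.$$
The determinant is positive by (2.4), and $m(q-m)\equiv(q+1)d_{q,n}\pmod 2$. It remains to substitute $\mu=(-1)^qx$. ∎

We denote by $(I_n)$ the following statement.

> For each $q=1,\ldots,p$, all the zeros $x_i$ of $P_{q,n}$ and $y_i$ of $P_{q,n-1}$, listed with multiplicity, satisfy $0<x_1<y_1<x_2<y_2<\cdots$.

*Proof of Theorem 2.1(1).* By (2.1) it suffices to prove $(I_n)$ for all $n$. Lemma 2.5 gives $(I_1)$. Assume $(I_n)$, so that $P_{q,n}$ and $P_{q,n-1}$ are positive on $(-\infty,0]$ for $0\le q\le p$.

Let $\lambda>0$ be a zero of $P_{p,n}$. Since $0\le\nu\le1$, formula (1.1) shows that $\operatorname{Im}a\le0$ on $[0,\pi]$. It also shows that $\operatorname{Re}a$ is positive precisely on an interval ending at $\pi$, and increases there. Hence Lemma 2.4 applies to $\sigma=a-\lambda$, and gives
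$$P_{p-1,n-1}(-\lambda)P_{p+1,n}(-\lambda)>0.$$
Thus $P_{p+1,n}(-\lambda)>0$.

For every $q\le p$, identity (2.5) now gives $P_{q,n+1}(x_i)P_{q,n-1}(x_i)<0$ at the zeros $x_i$ of $P_{q,n}$. So $P_{q,n+1}(x_i)$ has sign $(-1)^i$, and $P_{q,n+1}$ has a zero in each of $(0,x_1),(x_1,x_2),\ldots$. If its degree exceeds $d_{q,n}$, the sign of its leading coefficient gives one more positive zero, larger than all the $x_i$. This proves $(I_{n+1})$. ∎

### 2.2. Larger orders

For $\alpha>2p+2$ the imaginary part of $a$ changes sign on $[0,\pi]$, and we need another way to control $P_{p+1,n}$. We start by locating the zeros of $B$. In the closed upper half-plane, write
$$t=re^{i\theta},\qquad 1-t=\rho e^{-i\phi},\qquad\theta,\phi\in[0,\pi].$$
Thus $\theta$ and $\phi$ are the angles at $0$ and $1$ of the triangle with vertices $0,1,t$. Similar coordinates appear in [10].

**Lemma 2.6.** *Let $\alpha>2p$, $0<\lambda\le M$, and $\mu=(-1)^p\lambda$. The zeros of $B$ in $\mathbb C\setminus[1,\infty)$, listed with multiplicity, are points $t_j$ indexed by $|j|<\alpha$, $j\equiv p\pmod 2$. They satisfy $t_{-j}=\bar t_j$ and*
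$$\rho_j^\alpha=\lambda r_j^p,\qquad\alpha\phi_j+p\theta_j=j\pi\qquad(j\ge0).$$
*The moduli $r_j$ increase strictly with $j\ge0$, and $r_p<1$.*

*Proof.* Let $r_-<1<r_+$ be the two positive solutions of $|1-r|^\alpha=\lambda r^p$. On the upper half of the circle $|t|=r$, the function $|a|$ increases strictly from $|1-r|^\alpha r^{-p}$ to $(1+r)^\alpha r^{-p}\ge M$. Hence the upper half of the level set $|a|=\lambda$ is an arc parametrized by $r\in[r_-,r_+]$. Its interior points are non-real, except for $t=-p/\gamma$ when $\lambda=M$.

On this arc $(1-t)^\alpha t^{-p}=\lambda e^{-iy}$, where $y\equiv\alpha\phi+p\theta$. Differentiation at the non-real points gives
$$\frac{d\log t}{dy}=i\,\frac{1-t}{p+\gamma t},\qquad \frac{d\log r}{dy}=\frac{\alpha\operatorname{Im}t}{|p+\gamma t|^2}>0 .$$
So $y$ increases strictly from $0$ to $\alpha\pi$, and the zeros correspond to $y\in(p+2\mathbb Z)\pi$.

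The only critical point of $a$ is $-p/\gamma$, and it is simple. Thus the only multiple zero is the double zero $t_p=t_{-p}$ for $\lambda=M$. Finally, at $r=1$ we have $y-p\pi=\nu(\pi-\theta)>0$, whence $r_p<1$. ∎

Insert Cauchy's formula for $\beta_m$ in (2.3) and apply Andréief's identity. With $t=1-\varepsilon s$ and $\mu=\varepsilon^\alpha z$, where $\varepsilon>0$, this gives
$$D_n((-t)^{-q}B)=\pm\frac{\varepsilon^{q(q-\alpha)}}{q!\,(2\pi i)^q}\oint\!\cdots\!\oint\prod_{k<l}(s_k-s_l)^2\prod_{k=1}^q\frac{(1-\varepsilon s_k)^{-n-q}\,ds_k}{s_k^\alpha-z(1-\varepsilon s_k)^p}. \tag{2.6}$$
The contours are small circles about $1/\varepsilon$, and the sign depends only on $q$.

For fixed $c>0$ and small $\varepsilon$, let $C_c$ be the circle $|1-\varepsilon s|=1-c\varepsilon$. It tends to the line $\operatorname{Re}s=c$ as $\varepsilon\to0$. If $u$ is signed arc length measured from $s=c$, then $|s|\ge\max(c,2|u|/\pi)$ on $C_c$. Therefore, for $\alpha\ge2q$,
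$$|s|^{2(q-1)-\alpha}=O\big((1+u^2)^{-1}\big)\quad\text{on }C_c, \tag{2.7}$$
uniformly in $\varepsilon$ and in bounded $\alpha$.

The key point in the next lemma is that the scaling limit does not depend on the shift. We may therefore choose a shift to which Theorem 2.1(1) applies.

**Lemma 2.7.** *For $q\ge1$, the limit*
$$\tau_q(\alpha,x)\equiv\lim_{n\to\infty}n^{q(q-\alpha)}P_{q,n}(xn^{-\alpha})$$
*exists locally uniformly for $\alpha\ge2q$ and $x\in\mathbb C$. It does not depend on $p$, and all its zeros in $x$ are positive.*

*Proof.* In (2.6) take $\varepsilon=1/n$ and $z=(-1)^qx$. Choose $c\ge1$ with $c^\alpha\ge2|z|$ on the compact set under consideration. The contours can be moved to $C_c$ without crossing poles. There the denominators have modulus at least $|s_k|^\alpha/2$, and the factors $(1-s_k/n)^{-n-q}$ are bounded.

By (2.7), dominated convergence applies along every convergent sequence of parameters. The limit is
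$$\pm\frac1{q!\,(2\pi i)^q}\int_{\operatorname{Re}s_k=c}\ \prod_{k<l}(s_k-s_l)^2\prod_{k=1}^q\frac{e^{s_k}\,ds_k}{s_k^\alpha-z},$$
which does not involve $p$. By (2.4),
$$\tau_q(\alpha,0)=\prod_{i=1}^q\frac{\Gamma(i)}{\Gamma(\alpha+1-i)}>0.$$

Now compute the limit with the shift $p'=\lfloor\alpha/2\rfloor\ge q$. Since $2p'\le\alpha<2p'+2$, the statements $(I_n)$ hold for $p'$, and the approximating polynomials have only positive zeros. Hurwitz's theorem finishes the proof. ∎

**Remark 2.8.** Up to sign, the last integral is the Hankel determinant $\det(E_{\alpha,\alpha-i-j}(z))_{i,j=0}^{q-1}$, where $E_{\alpha,\beta}(z)\equiv\sum_kz^k/\Gamma(\alpha k+\beta)$. So this determinant has only real zeros for $\alpha\ge2q$. The case $q=1$ is the known result mentioned in the introduction.

**Lemma 2.9.** *For each $A\ge2p+2$ there is $n_0$ such that $P_{p+1,n}(-\lambda)\ne0$ whenever $n\ge n_0$, $2p+2\le\alpha\le A$, and $0<\lambda\le M$.*

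*Proof.* Put $q=p+1$ and $\varepsilon=\lambda^{1/\alpha}$. Suppose that $P_{q,n}(-\lambda)=0$ along a sequence with $n\to\infty$, $\alpha\to\alpha_*$, and $\lambda\to\lambda_*$. After passing to a subsequence, one of three cases occurs.

*Case 1: $\lambda_*>0$.* By Lemma 2.6, for some $r<1$ the limiting function $B_*$ has exactly $q$ zeros in $|t|<r$ and none on $|t|=r$. Thus $\sigma(t)\equiv(-rt)^{-q}B_*(rt)$ is continuous and zero-free on $\mathbb T$, with winding number zero.

For such a symbol, the Gohberg–Feldman theorem [5, Ch. 2] states that $T_n(\sigma)$ is invertible for large $n$, with uniformly bounded inverses. The symbols $(-rt)^{-q}B(rt)$ converge uniformly to $\sigma$, so their matrices are eventually invertible too. Their determinants equal $P_{q,n}(-\lambda)$, a contradiction.

*Case 2: $n\varepsilon$ is bounded.* Then Lemma 2.7 produces a zero of $\tau_q(\alpha_*,\cdot)$ in $(-\infty,0]$, which is impossible.

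*Case 3: $\varepsilon\to0$ and $n\varepsilon\to\infty$.* Use (2.6) with $z=(-1)^p$. The arc in Lemma 2.6 shrinks to $t=1$, so
$$\frac{1-t_j}{\varepsilon}\to e^{-i\pi j/\alpha_*}\qquad(|j|\le p+2).$$
Choose $c>0$ with
$$\cos\frac{(p+2)\pi}{\alpha_*}<c<\cos\frac{p\pi}{\alpha_*}.$$
Eventually $C_c$ encloses exactly the $q$ simple poles with $|j|\le p$. For these, $|t_j|\le(1-c\varepsilon)e^{-c'\varepsilon}$ with a fixed $c'>0$.

On $C_c$ the denominator is bounded below in modulus by a fixed positive multiple of $|s|^\alpha$. This is clear for $|s|\ge2$. For $|s|\le2$ it holds because $s^{\alpha_*}-z$ has no zero on $\operatorname{Re}s=c$.

Move all the contours to $C_c$. Terms in which two variables sit at the same pole vanish. The terms using all $q$ poles add up to $(K+o(1))\prod_{|j|\le p}t_j^{-n-q}$. Here $K\ne0$, since the limiting poles are distinct and their residues are nonzero.

In every other term, at least one factor $|t_j|^{-n-q}$ is replaced by $(1-c\varepsilon)^{-n-q}$, and the remaining integrals are bounded by (2.7). Those terms are smaller by a factor $O(e^{-c'n\varepsilon})$. Hence (2.6) is eventually nonzero, again a contradiction. ∎

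*Proof of Theorem 2.1(2).* Fix $A>2p+2$ and $n\ge n_0$. The set of $\alpha\in[2p+2,A]$ for which $(I_n)$ holds contains $2p+2$. It is relatively open, because the degrees do not depend on $\alpha$.

At a limit point of this set the zeros are still positive, by Lemma 2.5, and they alternate weakly. If $(I_n)$ failed there, then $P_{q,n}$ and $P_{q,n-1}$ would have a common zero $x>0$ for some $q\le p$. By (2.5),
$$P_{q-1,n}(-x)P_{q+1,n}(-x)=0 .$$
None of $P_{0,n},\ldots,P_{p,n}$ has a negative zero. Hence $q=p$ and $P_{p+1,n}(-x)=0$. But $x$ is then an eigenvalue, so $x<M$, contradicting Lemma 2.9. The set is therefore closed, and equals $[2p+2,A]$. ∎

## 3. The Hessenberg case

Here we prove Theorem 2.1(3). Let $p=1$, $\alpha>2$, and $N\equiv n+1$. Then $B(t)=(1-t)^\alpha+\lambda t$ and $D_n(a-\lambda)=\beta_n$. For $0<\theta<\pi$ put $\phi=(\pi-\theta)/\alpha$ and
$$\zeta(\theta)\equiv\frac{\sin\phi}{\sin(\theta+\phi)}e^{i\theta},\qquad \Lambda(\theta)\equiv a(\zeta(\theta))=\frac{\sin^\alpha\theta}{\sin\phi\,\sin^\gamma(\theta+\phi)}. \tag{3.1}$$
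Since $\theta+\phi=\pi-\gamma\phi$, both functions extend analytically to $\theta=\pi$, with $\zeta(\pi)=-1/\gamma$. The function $a$ has no non-real critical point, so $\Lambda$ increases strictly from $0$ to $M$. For $\lambda=\Lambda(\theta)$, the zero $t_1$ of Lemma 2.6 is $\zeta(\theta)$.

Let $F(\lambda)$ be the coefficient of $t^N$ in $-N\log B(t)$, which is a Faber polynomial. Then $F'=-N\beta_n$, and expanding the logarithm gives
$$F(\lambda)=\alpha N\sum_{k=0}^Nc_k(-\lambda)^k,\qquad c_k\equiv\frac{\Gamma(N+\gamma k)}{(N-k)!\,\Gamma(\alpha k+1)}.$$
By Rolle's theorem, it suffices to find $N$ sign changes of $F$ on $[0,M]$. We use the coefficients for the first ones and residues for the others. A division of this kind is used for Mittag-Leffler functions in [16].

In the next two lemmas, $\alpha>4$, $N\ge4$, and
$$m(k)\equiv\frac k\alpha+\frac{k^2}N .$$

**Lemma 3.1.** *Let $k\in[1,N]$ be real with $m(k)\ge\frac13$, and let $\theta=k\pi/N$. Then*
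$$\big|\,|\zeta(\theta)|^NF(\Lambda(\theta))-2\cos k\pi\big|\le1.9 .$$

*Proof.* By continuity we may assume $k<N$. Put $\lambda=\Lambda(\theta)$. The law of sines and the inequality $\sin x\ge x(\pi-x)/\pi$ give
$$\frac{\rho_1}{\alpha r_1}=\frac{\sin\theta}{\alpha\sin\phi}\ge\frac kN,\qquad
\frac1{\alpha r_1}=\frac{\sin(\theta+\phi)}{\alpha\sin\phi}\ge\frac\gamma\alpha\Big(\frac1\alpha+\frac{\gamma k}{\alpha N}\Big)\ge\frac{9m(k)}{16k}\ge\frac3{16k}. \tag{3.2}$$
Since $\phi\le(\pi-\theta)/4$, we also have
$$\frac1{r_1}=\cos\theta+\sin\theta\cot\phi\ge1+2\sin\frac\theta2\ge1+\frac3N. \tag{3.3}$$

Let $J\ge4$ be the largest even integer less than $\alpha$. Let $\mathcal C$ be the curve in the upper half-plane on which the coordinates of Subsection 2.2 satisfy $\alpha\phi+\theta=J\pi$. It joins $1$ to $\infty$. The two angles of the triangle add up to less than $\pi$, so the angle at $1$ exceeds $(J-1)\pi/\gamma\ge3\pi/5$. Hence $r\ge\operatorname{Re}t\ge1+0.3\rho$ on $\mathcal C$.

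On this curve $B=\lambda te^L$, where $L\equiv\log(1+\rho^\alpha/(\lambda r))$. As $a$ has no critical point there, $L$ increases from $0$ to $\infty$. Since $r\ge1$ and $\lambda\ge\rho_1^\alpha$,
$$L\le\log\big(1+(\rho/\rho_1)^\alpha\big)\le\alpha\rho/\rho_1 .$$

Integrate $t^{-N}B'/B$ around the region that contains zero and is bounded by $\mathcal C$ and its conjugate. Large circular arcs contribute nothing, and neither does the term $t^{-N-1}$. We obtain
$$F(\lambda)=\sum_{|j|<J,\ j\text{ odd}}t_j^{-N}+R,\qquad |R|\le\frac1\pi\int_0^\infty\Big(1+\frac{0.3\rho_1L}\alpha\Big)^{-N}dL=\frac\alpha{0.3\pi(N-1)\rho_1}.$$
By (3.2), (3.3), and $N\ge4$,
$$r_1^N|R|\le\frac N{0.3\pi(N-1)}\Big(1+\frac3N\Big)^{1-N}\le\frac4{0.9\pi}\Big(\frac47\Big)^3<0.3. \tag{3.4}$$

It remains to bound the terms with $|j|\ge3$. For $j\ge3$ put $x\equiv r_j/r_1>1$ and $u\equiv\rho_j/\rho_1=x^{1/\alpha}$. The law of cosines gives
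$$\begin{aligned}2\rho_1(\cos\phi_1-\cos\phi_j)&=\rho_1^2(1-u)+(1-u^{-1})+r_1^2(x^2u^{-1}-1)\\&\le(1-\rho_1^2)\log u+r_1^2(x^2-1)\\&\le r_1\Big(r_1+\frac1\alpha\Big)(x^2-1).\end{aligned}$$
In the last step we used $1-\rho_1^2\le2r_1$ and $0\le\log u\le(x^2-1)/(2\alpha)$. Since $\phi_1\le\pi/\alpha$ and $\phi_j\ge(j-1)\pi/\alpha$,
$$\cos\phi_1-\cos\phi_j\ge2\sin\frac{j\pi}{2\alpha}\sin\frac{(j-2)\pi}{2\alpha}\ge\frac{2j(j-2)}{\alpha^2}.$$
Combining these estimates with (3.2), we get
$$x^2-1\ge\frac{4\rho_1\,j(j-2)}{\alpha r_1(\alpha r_1+1)}\ge\frac{12\,j(j-2)}{19N}.$$

Bernoulli's inequality with exponent $N/4$ yields $x^N\ge(1+\frac3{19}j(j-2))^2$. The sum of $1/(j(j-2))$ over odd $j\ge5$ is $\frac16$. Therefore
$$\sum_{3\le j<J,\ j\text{ odd}}\Big(\frac{r_1}{r_j}\Big)^N\le\Big(\frac{19}{28}\Big)^2+\frac{19}{64}\cdot\frac{19}3\cdot\frac16<0.78 .$$
The terms $j=\pm1$ give $2r_1^{-N}\cos k\pi$. Together with (3.4), this proves the lemma, since $2\cdot0.78+0.3<1.9$. ∎

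Let $K\ge0$ be the largest integer with $m(K)<\frac13$. The first assertion below rests on Hutchinson's dominant-term argument [12].

**Lemma 3.2.** *Suppose that $K\ge1$, and put $x_k\equiv(c_{k-1}/c_{k+1})^{1/2}$. Then $(-1)^kF(x_k)>0$ for $1\le k\le K$, and*
$$0<x_1<\cdots<x_K<\Lambda\big((K+1)\pi/N\big).$$

*Proof.* We have $N\ge3K^2+1\ge2K+2$. Write $c_k=e^{-G(k)}/(N-k)!$, where $G(z)\equiv\log\Gamma(\alpha z+1)-\log\Gamma(N+\gamma z)$. For $z\ge0$,
$$G''(z)=\sum_{i=0}^\infty\Big\{\Big(z+\frac{i+1}\alpha\Big)^{-2}-\Big(z+\frac{N+i}\gamma\Big)^{-2}\Big\}.$$
Each term is positive, decreasing, and convex. Hence $(c_k)$ is strictly log-concave and the $x_k$ increase. Moreover, for $1\le k\le K$,
$$\log\frac{c_k^2}{c_{k-1}c_{k+1}}\ge G''(k)\ge\sum_{i=1}^{N-1}\Big(k+\frac i\alpha\Big)^{-2}\ge\frac{N-1}{(k+\frac1\alpha)(k+\frac N\alpha)}\ge\frac{3}{5m(k)}>\log4 .$$
So the numbers $u_i\equiv c_ix_k^i$ decrease on both sides of $i=k$, and $u_{k-1}=u_{k+1}<u_k/2$. Their alternating sum therefore has sign $(-1)^k$.

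For the last inequality, put
$$S(z)\equiv\alpha\log(\alpha z)-\gamma\log(N+\gamma z)-\log(N-z).$$
The function $G'$ is concave, and the digamma function satisfies $\psi(x+1)<\log x+\frac1{2x}$ and $\psi(x)>\log x-\frac1x$. Consequently,
$$\log x_K\le G'(K)-\log(N-K)<S(K)+\frac3{2K}.$$
On $[K,K+1]$ we have
$$S'(z)=\frac{\alpha N^2}{z(N-z)(N+\gamma z)}\ge\frac1{m(z)}\ge\frac{3K^2}{z^2}.$$
Hence $S(K+1)-S(K)\ge3K/(K+1)\ge\frac32$, and $\log x_K<S(K+1)$.

Finally take $\theta=(K+1)\pi/N\le\pi/2$ and $\phi=(\pi-\theta)/\alpha$. Then $e^{S(K+1)}=\theta^\alpha\phi^{-1}(\theta+\phi)^{-\gamma}$. The function $\ell(x)\equiv\log(x/\sin x)$ is a power series in $x^2$ with nonnegative coefficients and no constant term. Thus it is convex, and $\theta\ell'(\theta)\ge2\ell(\theta)$. By (3.1),
$$\log\Lambda(\theta)-S(K+1)=\gamma\ell(\theta+\phi)+\ell(\phi)-\alpha\ell(\theta)\ge\Big(\frac{2\gamma\phi}\theta-1\Big)\ell(\theta)>0,$$
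because $\gamma\phi\ge\frac34(\pi-\theta)\ge\frac34\theta$. ∎

*Proof of Theorem 2.1(3).* Part (1) covers $2\le\alpha\le4$. The eigenvalues are $\alpha$ for $n=1$, and $\alpha\pm\binom\alpha2^{1/2}$ for $n=2$, so these sizes follow from (2.1).

In the remaining cases, Lemmas 3.1 and 3.2 show that $F$ alternates in sign at the $N+1$ increasing points
$$0,\ x_1,\ \ldots,\ x_K,\ \Lambda\Big(\frac{(K+1)\pi}N\Big),\ \ldots,\ \Lambda(\pi)=M .$$
So $F$ has $N$ distinct zeros in $(0,M)$, and $\beta_n=-F'/N$ has $n$ distinct zeros there. ∎

## 4. Non-real eigenvalues

Below the threshold, the branch point contributes to the leading term of the determinant. For $p=1$ this is the mechanism found in [1].

We use the transfer theorem of Flajolet and Odlyzko [9] in the following form. Suppose that $g$ is analytic in $\{|t|<1+\delta\}\setminus[1,\infty)$, and equals a polynomial plus $(C+o(1))(1-t)^\alpha$ as $t\to1$ there. If $C\ne0$ and $\alpha\notin\mathbb Z$, then the $m$th Taylor coefficient of $g$ is asymptotic to $Cm^{-\alpha-1}/\Gamma(-\alpha)$.

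*Proof of Theorem 2.1(4).* Now $\nu<0$, and we take $B=(1-t)^\alpha-\lambda(-t)^p$. For $\lambda=2^\alpha$, the only zero of $B$ on $\mathbb T$ is $-1$. It is simple, because $ta'/a=\nu$ there. It continues to an analytic function $z_p(\lambda)$ in a small disk $U$ about $2^\alpha$, with $d\log z_p/d\log\lambda=1/\nu<0$ at the center.

For real $\lambda$ slightly larger than $2^\alpha$, Rouché's theorem gives exactly $p$ zeros in $\mathbb D$, and $z_p$ is one of them. After shrinking $U$, there are therefore exactly $p-1$ other zeros $z_1,\ldots,z_{p-1}$ in $\overline{\mathbb D}$ for every $\lambda\in U$. They stay away from $\mathbb T$, and their product $w(\lambda)$ is analytic and zero-free.

We claim that, for non-real $\lambda\in U$ with $|z_p|\ne1$,
$$\lim_{n\to\infty}\frac1n\log|D_n(a-\lambda)|=-\log|w(\lambda)|+\log^+\frac1{|z_p(\lambda)|}. \tag{4.1}$$
Let $k\in\{p-1,p\}$ be the number of zeros in $\mathbb D$. They are simple, since $a$ has no non-real critical value. Near $t=1$, the function $1/B$ is the sum of an analytic function and $-(\lambda^{-2}+o(1))(1-t)^\alpha$. Removing the poles and applying the transfer theorem gives
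$$\beta_m=\sum_{l=1}^kC_lz_l^{-m}+e_m,\qquad C_l\ne0,\qquad e_m\sim-\frac{m^{-\alpha-1}}{\lambda^2\,\Gamma(-\alpha)}.$$

Thus the matrix in (2.3), with $q=p$, has entries
$$\sum_{l=1}^kX_l\,z_l^{\,j-i}+e_n(1+o(1)),\qquad X_l\equiv C_lz_l^{-n}.$$
Each $X_l$ multiplies a matrix of rank one. So the determinant is affine in each $X_l$, with bounded coefficients.

If $k=p$, the coefficient of $X_1\cdots X_k$ is a product of two nonzero Vandermonde determinants. If $k=p-1$, it is $e_n(V+o(1))$, where $V\ne0$ is the corresponding product for the nodes $z_1,\ldots,z_{p-1},1$. All the other monomials are exponentially smaller. This proves (4.1).

The curve $|z_p|=1$ crosses the real axis orthogonally. Choose a disk $U'\subset U\setminus\mathbb R$ centered on it, and suppose that along a subsequence only $o(n)$ eigenvalues lie in $U'$.

The contribution of these eigenvalues to $\frac1n\log|D_n(a-\lambda)|$ tends to zero in $L^1(U')$. The contribution of the others is harmonic and locally uniformly bounded in $U'$. Passing to a further subsequence, we find that the right side of (4.1) is harmonic in $U'$. This is impossible, because $\log^+(1/|z_p|)$ is nonconstant and attains its minimum there. Hence $U'$ contains at least $cn$ eigenvalues for all large $n$. ∎

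Together with the integer case recalled in the introduction, this completes the proof of Theorem 2.1.

## 5. Inner eigenvalues

We return to $p=1$ and $\alpha>2$, and number the eigenvalues in increasing order. With the notation (3.1), put
$$\chi(\theta)\equiv\arg\frac{1+\gamma\zeta(\theta)}{1-\zeta(\theta)}=\phi+\arg(1+\gamma\zeta(\theta))\in(0,\pi).$$
Since $\zeta'(\pi)=-i/\gamma$, this function extends smoothly to $[0,\pi]$, with $\chi(0)=\pi/\alpha$ and $\chi(\pi)=\pi/2$. For large $n$ and $1\le j\le n+1$, the equation
$$(n+1)\theta+\chi(\theta)=\Big(j+\frac12\Big)\pi \tag{5.1}$$
has a unique solution $\theta_{j,n}\in(0,\pi]$, and $\theta_{n+1,n}=\pi$. Equations of this type are known for banded matrices; see [7] and the work of Bogoya and Grudsky quoted there.

**Theorem 5.1.** *Let $\alpha>2$ and $0<\varepsilon<1$. There is $\delta\in(0,1)$ such that, as $n\to\infty$,*
$$\lambda_j(T_n(a_{1,\alpha}))=\Lambda(\theta_{j,n})+O(\delta^n)$$
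*uniformly for $\varepsilon n\le j\le n$.*

*Proof.* Let $\lambda=\Lambda(\theta)$ with $\theta\in[\varepsilon,\pi]$. By Lemma 2.6 there is a radius $r<1$, which can be kept fixed as $\theta$ varies locally, such that $\zeta$ and $\bar\zeta$ lie in $|t|<r$ and are the only zeros of $B$ in $|t|\le r$. For $\theta<\pi$, the residue theorem gives
$$\beta_n=-2\operatorname{Re}\frac{\zeta^{-N}}{B'(\zeta)}+\frac1{2\pi i}\oint_{|t|=r}\frac{dt}{t^NB(t)},\qquad B'(\zeta)=\lambda\,\frac{1+\gamma\zeta}{1-\zeta}.$$
The function $|B'(\zeta)|$ is smooth on $[\varepsilon,\pi]$ and vanishes only at $\pi$. By compactness,
$$-\tfrac12|\zeta|^N|B'(\zeta)|\,\beta_n=\cos(N\theta+\chi(\theta))+E_n(\theta),$$
where $|E_n|+|E_n'|=O(\delta^n)$ for some $\delta<1$, and $E_n(\pi)=0$.

For large $n$, away from the left endpoint, the right side has exactly one zero within $O(\delta^n)$ of each $\theta_{j,n}$, and no others. The zero for $j=n+1$ is $\pi$ itself, which gives no eigenvalue by (2.1). Counting down from the largest eigenvalue identifies the indices. The proof is finished by noting that $\theta_{j,n}>2\varepsilon$ for $j\ge\varepsilon n$ and large $n$. ∎

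Solving (5.1) by iteration produces only integer powers of $1/(n+1)$. The logarithms and fractional powers found in [3] for $0<\alpha<1$ are absent, and no precomputed eigenvalues are needed.

The formula can be accurate even in very small sizes. For $\alpha=\frac52$ and $n=3$, the characteristic equation is $\lambda^3-\frac{15}2\lambda^2+15\lambda-\frac{105}{16}=0$, and we obtain the following values.

| $j$ | $1$ | $2$ | $3$ |
|---|---|---|---|
| $\lambda_j(T_3(a))$ | $0.607$ | $2.417$ | $4.477$ |
| $\Lambda(\theta_{j,3})$ | $0.605$ | $2.417$ | $4.477$ |

## 6. Future work

For $p\ge2$ and non-integer $\alpha>2p+2$, we have proved reality only for large $n$, and the argument gives no explicit $n_0$. We expect that $n_0=1$. By the proof of Theorem 2.1(2), it would suffice to establish Lemma 2.9 for every $n$. For $p=1$ and $\alpha>4$, this would also give interlacing in every size.

A second question is whether Theorem 2.2 has a counterpart for general symbols with $p\ge2$ superdiagonals. Lemma 2.4 applies to them, but a substitute for Lemma 2.5 is needed.
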